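\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\wT}{\mathsf{T}}
\newcommand{\wP}{\mathsf{P}}
\newcommand{\wB}{\mathsf{B}}
\newcommand{\wW}{\mathsf{W}}

\title{Explore, Exploit, or Escape with a faulty prior:\\ a sharp percolation threshold for safe reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns without resets must be able to return from states it has never seen. Guarantees of this kind usually rest on a prior model that is correct everywhere, so the tolerated error rate per state vanishes as the state space grows. This paper proves that a constant error rate can be tolerated whenever transitions are local and reversible and the errors are independent. A step into the unknown can then be undone in time logarithmic in the number of states $S$, regardless of the diameter. This yields a polynomial-time learner for constrained Markov decision processes that, with high probability, meets its budget at all times, both in expectation and on the realised path. For nearly deterministic gridworlds in any dimension $k\ge2$, we find the exact tolerance over all action counts: it is the critical probability $p_c$ of site percolation on $\Z^k$, about $0.593$ in the plane. Above $p_c$ safe exploration is impossible, even though every move can be undone by a single action. In the plane, the escape time jumps at $p_c$ from $O(\ln S)$ to at least $S^{1-\zeta}$, for any fixed $\zeta>0$ and a suitable constant number of actions.
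\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent with a single lifetime cannot try an action in a simulator and then take it back. When it enters a new state, it has no data on how to leave. Its safety therefore depends on what it was told in advance, and in a large environment some of that will be wrong.

The Explicit Explore, Exploit, or Escape ($E^4$) algorithm of \citet{BB22} isolates this difficulty. It adds to $E^3$ \citep{KS02} an escape policy, computed from uncertainty sets that an expert supplies for the unknown states. If each set misses the truth with probability $\delta_\psi$, the stated failure probability contains the term $UA\delta_\psi$, where $U$ and $A$ count unknown states and actions. The guarantee is thus useful only if the expert probably makes no mistake at all. The budget for an escape must also cover the diameter. Bossens and Bishop suggest that reversibility could relax the diameter requirement, and they raise the challenge of constraining individual paths. Underlying these questions is a more basic one: how reliable must prior knowledge be for safe exploration to be possible? Three lines of work bear on it.

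Safe exploration with prior knowledge has mostly treated the prior as correct everywhere. Model-based methods, from \citet{TBK16} and \citet{BTSK17} to \citet{W26}, work on the event that their confidence bounds hold at all states at once. Episodic methods with no constraint violation start from a policy known to be safe \citep{LZ21,HYL23}. Stability in unbounded state spaces has been obtained with a simulator \citep{SXX20}. \citet{J18} allows a model to be wrong in a few places, but studies sample complexity and not safety.

Reversibility is often taken as the meaning of safety: the agent should only go where a way back exists \citep{MA12,EGIL18}. A way back may exist without the agent knowing it, however, and the search for it can lead further away.

Navigation with unreliable advice has been studied on trees, where \citet{BFKR21} find thresholds for the error rate of permanent, independent faults. Their searcher controls its moves and is misinformed about the location of a target. Our agent knows where it wants to go and is misinformed about what its actions do.

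This paper answers the question for environments with local, reversible transitions. Each state's uncertainty set fails independently with probability $\delta_\psi$, and nature then picks any reversible environment that is consistent with the remaining sets. The contributions are as follows.
\begin{itemize}
\item \emph{A threshold theorem.} On every graph of bounded degree, and for stochastic dynamics, some constant $\delta_\psi>0$ is tolerated. Escape takes $O(\ln(S/\delta))$ steps with probability $1-\delta$.
\item \emph{The exact threshold.} In nearly deterministic gridworlds, every $\delta_\psi<p_c(\Z^k)$ is tolerated, for every $A$. For every $\delta_\psi>p_c(\Z^k)$ there is a constant $A$ for which all agents need time polynomial in $S$ to undo a single step.
\item \emph{Safe learning.} Below the threshold, a near-optimal constrained policy is learned in polynomial time with failure probability $\delta$, and the budget holds on individual paths. Above it, a safe agent can hardly ever leave its starting state.
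\end{itemize}
Locality, reversibility and independent faults are assumptions that $E^4$ does not make. They take the place of its assumption that no uncertainty set fails. Section~\ref{sec:practice} discusses the limits of the results.

The lower bound rests on a series-parallel subgraph of $\Z^2$ that survives random deletions. It uses the reliability amplification of \citet{MS56}, and its analysis extends to graphs with cycles a forced-exploration argument familiar from rotor walks on trees \citep{AH11}. The upper bounds use sprinkling \citep{ACCFR83} and the principle that a bandit has bounded regret when its best mean and gap are known \citep{BPR13}.

\section{Preliminaries and definitions}

A constrained Markov decision process (CMDP) has a set $\St$ of $S$ states, $A$ actions, transition dynamics $P^*$, a discount factor $\gamma\in[0,1)$ and a budget $d$. Rewards $r_t$ and constraint-costs $c_t$ lie in $[0,1]$, with unknown distributions depending on the state and action. We write $V_\pi(s)$ and $C_\pi(s)$ for the expected discounted reward and cost of a policy $\pi$ from $s$.

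Transitions are local. The states are vertices of a known graph $G$ with degrees at most $\Delta$, where $\Delta\ge2$, and each step stays in place or moves to a neighbour. The \emph{map} is the undirected graph joining two states if some action can move the agent from one to the other. The agent does not know the map.

\begin{definition}
Fix an integer $L\ge1$ and $0\le\tau<1/(L+1)$. A \textbf{routine} for an ordered pair $(u,v)$ starts at $u$, chooses actions deterministically from the state and the elapsed time, and stops on reaching $v$ or after $L$ steps. It is \textbf{reliable} if it reaches $v$ with probability at least $1-\tau$. A CMDP is \textbf{$(L,\tau)$-reversible} if each edge of its map has a reliable routine in both directions.
\end{definition}

Each pair has at most $N=A^{L\Delta^L}$ routines. For $L=1$, a routine is just one of the $A$ actions.

\begin{definition}
A \textbf{prior} gives, for each state $s$, an uncertainty set $\mathcal P_s$ of candidates for the dynamics $(P^*_{s,a})_a$. It also gives a \textbf{recommended} routine for each ordered pair $(u,v)$ of neighbours. This routine must be reliable in every $(L,\tau)$-reversible CMDP that has $\{u,v\}$ in its map and agrees with $\mathcal P_s$ at all states $s$ within distance $L-1$ of $u$ in $G[\St]$.

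Each state belongs to the \textbf{faulty set} $F$ independently with probability $\delta_\psi$. After seeing $F$, nature chooses a starting state and an $(L,\tau)$-reversible CMDP that agrees with $\mathcal P_s$ at every $s\notin F$. The choice may be random, and it is fixed before the agent acts. The agent is not told $F$.
\end{definition}

\begin{example}\label{ex:compass}
Let $G=\Z^k$, $L=1$ and $A>2k$. The \emph{compass prior} states, for each of the $2k$ directions, that either a wall blocks it or the action named after it moves that way with probability at least $1-\tau$. The other actions stay in place with probability at least $1-\tau$. The recommended action for $(u,v)$ is the one pointing at $v$. This is a version of the gridworld with unknown walls in \citet[Example~2]{BB22}.
\end{example}

\begin{definition}
An agent \textbf{escapes with constant $C\ge1$} if, for each $\delta\in(0,1)$, the set $F$ has the following property with probability at least $1-\delta$. Whichever CMDP nature picks, given any walk of $\ell\ge1$ map edges from its current state, the agent reaches the other end in a time $T$ with
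\[
\Prob\big(T>C(\ell+\ln(S/\delta)+x)\big)\le2e^{-x}\qquad\text{for all }x\ge0 .
\]
\end{definition}

The case $\ell=1$ is the return from a newly entered state to the known states.

A \emph{haven} is a state with a rest action that stays in place at zero cost. The agent recognises a haven and its rest action on arrival, and it starts at a haven $o$. Havens play the role of the safe return states of $E^4$. For an integer $\rho\ge1$, let $\St_\rho$ be the smallest set that contains $o$ and, with each of its havens, all states within map distance $\rho$ of that haven. If every reachable state is within distance $r$ of a haven, then $\St_{2r+1}$ contains all reachable states.

A run is \emph{safe in expectation} if $\E[\sum_{j\ge0}\gamma^jc_{t+j}\mid\mathcal F_t]\le d$ for all $t$, where $\mathcal F_t$ comprises $F$, the CMDP and the history up to $s_t$. This is the criterion of $E^4$. A run is \emph{safe on its path} if $\sum_{j\ge0}\gamma^jc_{t+j}\le d$ for all $t$.

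In site percolation each vertex is occupied independently with probability $p$, and $p_c(G)$ is the infimum of the $p$ for which an infinite occupied cluster exists. A graph is quasi-transitive if it has finitely many vertices up to automorphism, as do $\Z^k$ and strips. We use three published results.
\begin{itemize}
\item[(P1)] If $G$ is infinite, connected and quasi-transitive and $p<p_c(G)$, there is $c>0$ such that the cluster of any vertex has size at least $n$ with probability at most $e^{-cn}$, for all $n\ge1$ \citep{AB87,AV08}.
\item[(P2)] If $k\ge2$ and $p>p_c(\Z^k)$, then with probability tending to $1$ as $R\to\infty$, the occupied part of $[-3R,3R]^k$ has exactly one component of $\ell_\infty$-diameter at least $R$ \citep{GM90,PP96}.
\item[(P3)] For each $\eta>0$ and each finite range, there is $\eta'>0$ such that any $\{0,1\}$-valued field on $\Z^2$ with that range of dependence and marginals at least $1-\eta'$ stochastically dominates the independent field of density $1-\eta$ \citep{LSS97}.
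\end{itemize}
We also use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

\section{Main theorem}

The main theorem says which fault rates allow escape.

\begin{theorem}\label{thm:main}
\textbf{(a)} For all $A$, $\Delta$, $L$ and $\tau<1/(L+1)$, there are $\delta_0>0$ and $C$, depending only on these four parameters, and an agent that escapes with constant $C$ whenever $\delta_\psi\le\delta_0$.

\textbf{(b)} Let $G$ be infinite, connected and quasi-transitive, let $L=1$, and let $\delta_\psi<p_c(G)$. There is $C=C(G,\delta_\psi)$ such that, for every $A$ and every $\tau\le1/(CA)$, an agent escapes with constant $CA$.

\textbf{(c)} Let $k\ge2$, $\delta_\psi>p_c(\Z^k)$ and $\zeta\in(0,1)$. There is $A$ such that the following holds for all large $n$, with $\St=\{1,\dots,n\}^k$, $L=1$, $\tau=0$ and the compass prior. Nature has a strategy under which $o$ has a neighbour in the map and, for every agent,
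\[
\Prob\big(\text{the agent leaves }o\text{ and spends fewer than }n^{2-\zeta}\text{ steps away before it first returns}\big)\le\zeta .
\]
This holds even for agents that are told $F$ and the map.
\end{theorem}

The consequence for learning is the following.

\begin{theorem}\label{thm:learn}
\textbf{(a)} Suppose an agent escapes with constant $C$, and let $\epsilon,\delta\in(0,1)$. There are $K=K(\Delta,L)$ and a learner such that, if
\[
d\ge KC\Big(\rho+\ln\frac{2SA}{\epsilon\delta(1-\gamma)}\Big),
\]
then the following hold with probability at least $1-\delta$. The run is safe in expectation and on its path. Every action at every state of $\St_\rho$ is sampled, and exploration ends after a number of steps polynomial in $S$, $A$, $C$, $1/\epsilon$, $1/(1-\gamma)$ and $\ln(1/\delta)$. If $\St_\rho$ contains all reachable states, the learner outputs $\hat\pi$ with $C_{\hat\pi}(o)\le d$ and $V_{\hat\pi}(o)\ge\max\{V_\pi(o):C_\pi(o)\le d\}-\epsilon$.

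\textbf{(b)} In the setting of Theorem~\ref{thm:main}(c), let the cost be $1$ outside $o$ and let $d<\frac14\min\{n^{2-\zeta},1/(1-\gamma)\}$. A learner that is safe in expectation with probability at least $1-\delta$ ever leaves $o$ with probability at most $\delta+2\zeta$.
\end{theorem}

The upper bounds combine the Sparse Fault Lemma (Section~\ref{sec:sparse}), which limits the faults in any connected set, with a policy that retraces its steps while testing the prior (Section~\ref{sec:retrace}). For the lower bound, the Trap Lemma (Section~\ref{sec:trap}) shows that on certain networks a lost agent must visit many distant dead ends. The Maze Lemma (Section~\ref{sec:maze}) places such a network in the plane, and the Embedding Lemma (Section~\ref{sec:embed}) copies most of it into $F$. Theorem~\ref{thm:learn} is proved in Section~\ref{sec:algorithm}.

\subsection{Sparse Fault Lemma}\label{sec:sparse}

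\begin{lemma}\label{lem:sparse}
\textbf{Sparse Fault Lemma.} Each of the following statements holds with probability at least $1-\delta$, simultaneously for all connected $W\subseteq\St$.

\textbf{(a)} If $\delta_\psi\le\delta_0<1$, then $|W\cap F|\ln(1/\delta_0)\le|W|\ln(4e\Delta)+\ln(S/\delta)$.

\textbf{(b)} If $G$ and $\delta_\psi$ are as in Theorem~\ref{thm:main}(b), then $|W|\le C_1\big(|W\setminus F|+\ln(S/\delta)+1\big)$, where $C_1=C_1(G,\delta_\psi)$.
\end{lemma}

\begin{proof}
(a) There are at most $S(e\Delta)^n$ connected sets of size $n$, and each satisfies $\E\,\delta_0^{-|W\cap F|}\le2^n$. By Markov's inequality, each violates the claim with probability at most $(2e\Delta)^{-n}\delta/S$. Sum over the sets and over $n\ge1$.

(b) Choose $\sigma\in(0,1)$ with $\delta_\psi+\sigma<p_c(G)$, and let $c$ be given by (P1) for $p=\delta_\psi+\sigma$. Let $E_{s,n}$ be the event that some connected set $W\ni s$ of size $n$ has $\sigma^{|W\setminus F|}\ge e^{-cn/2}$. Add each state to $F$ independently with probability $\sigma$. Given $F$ in $E_{s,n}$, all of $W$ becomes faulty with probability at least $e^{-cn/2}$. Hence $\Prob(E_{s,n})e^{-cn/2}\le e^{-cn}$. Summing over $s$ and $n\ge n_0$, for a suitable $n_0=O(\ln(S/\delta)+1)$, gives at most $\delta$. Outside these events, each connected set has $|W|<n_0$ or $|W|<(2/c)\ln(1/\sigma)\,|W\setminus F|$.
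\end{proof}

\subsection{Retracing Lemma}\label{sec:retrace}

\begin{definition}
The \textbf{retracing policy} with parameters $\kappa,h\ge0$ keeps a stack, initially the given walk with the current state on top. While the stack has two entries or more, let $u$ be the top entry and $v$ the one below. The policy makes a \textbf{trial}: it runs the routine for $(u,v)$ with the lowest score
\[
(\text{its failures})-\kappa\cdot(\text{its trials})+h\cdot\mathbf 1[\text{it is not recommended}],
\]
breaking ties in favour of the recommended routine. If the trial reaches $v$, then $u$ is popped. Otherwise the trial fails, and the states moved to during the trial are pushed in order. All counts start at zero whenever the policy is called.
\end{definition}

For $\kappa=h=0$, the policy takes the action that has failed least often. It then resembles the balanced wandering of $E^3$, with failures counted in place of visits.

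The stack is always a walk in the map. A success shortens it by one and a failure lengthens it by at most $L$. After $t$ trials with $f$ failures we therefore have
\begin{equation}\label{eq:stack}
t\le\ell+(L+1)f .
\end{equation}
Call $(u,v)$ \emph{sound} if no faulty state is within distance $L-1$ of $u$. For each directed map edge, fix one reliable routine and call it \emph{designated}, taking the recommended routine if the pair is sound.

\begin{lemma}\label{lem:retrace}
\textbf{Retracing Lemma.} Fix $F$, the CMDP and $x\ge0$.

\textbf{(a)} Let $\kappa>\tau$, $h\ge1$ and $\lambda=8(\kappa-\tau)$. Let $b$ be the number of unsound pairs used in the first $t$ trials. With probability at least $1-2e^{-x}$, for all $t$,
\[
f\le\kappa t+\frac x\lambda+\frac{2N}\lambda\big(te^{-\lambda(h-1)}+x\big)+2hNb .
\]

\textbf{(b)} Let $L=1$ and $\kappa=h=0$. Let $j$ count the failures of designated actions in the first $t$ trials. There is a connected set $W$ with $|W\setminus F|\le\ell+1+j$ and $f\le Aj+A\Delta|W|$. With probability at least $1-e^{-x}$, we have $j\le2\tau t+x$ for all $t$.
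\end{lemma}

\begin{proof}
(a) The \emph{excess} of a routine is its number of failures minus $\kappa$ times its number of trials. The excesses sum to $f-\kappa t$. The failure indicator $X$ of a reliable routine satisfies $\E e^{\lambda(X-\kappa)}\le1$, by Hoeffding's lemma. By Ville's inequality, the total excess of the designated routines stays below $x/\lambda$ with probability at least $1-e^{-x}$.

For the other routines, draw in advance an independent sequence of outcomes for each routine of each pair. Let $Z_e\ge0$ be the supremum of the excess of the designated routine of pair $e$ over its whole sequence, so that $\Prob(Z_e\ge z)\le e^{-\lambda z}$. Put $Y_e=\max\{Z_e-h+1,0\}$. Another routine is run only when its score is at most that of the designated one, and a trial adds at most $1$ to its excess. Its excess is therefore always at most $Y_e$ if $e$ is sound, and at most $Z_e+h+1\le Y_e+2h$ otherwise.

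Integrating the tail gives $\E e^{\lambda Y_e/2}\le1+e^{-\lambda(h-1)}$. List the pairs $e_1,e_2,\dots$ in order of first use. The identity of $e_i$ is determined by the sequences of $e_1,\dots,e_{i-1}$, and its own sequences are independent of those. By Ville's inequality, with probability at least $1-e^{-x}$,
\[
\sum_{i\le m}Y_{e_i}\le\frac2\lambda\big(me^{-\lambda(h-1)}+x\big)\qquad\text{for all }m .
\]
At most $t$ pairs have been used, each with at most $N$ routines. Adding up the excesses proves the claim.

(b) Let $W$ consist of the initial walk and all states at which a trial has failed. Any state of $W$ outside the initial walk was first pushed by an earlier failure at a neighbouring state, so $W$ is connected. At a sound pair, the designated action is used until it first fails. Hence $|W\setminus F|\le\ell+1+j$. At any pair, each action has at most one failure more than the designated action. At most $\Delta|W|$ pairs have had a failure, so $f\le Aj+A\Delta|W|$. Finally, $e^{j-2\tau t}$ is a supermartingale, because $1+(e-1)\tau\le e^{2\tau}$.
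\end{proof}

\subsection{Trap Lemma}\label{sec:trap}

The graphs in the lower bound have oriented edges. An agent may cross an edge either forward or backward.

\begin{definition}
A \textbf{channel} has one entry edge and one exit edge. It is a single vertex, or two channels in series, or a \textbf{parallel block}: a fork vertex leading into two disjoint channels, which both lead to a merge vertex. Its length is the least number of vertices on a path through it.

A \textbf{cascade} is a channel followed either by a terminal vertex, or by a fork vertex leading into two disjoint cascades. The outermost cascade is entered from a root $o$. The channels followed by terminals are its \textbf{final channels}.
\end{definition}

Cascades have degrees at most $3$, and subdividing edges preserves them. Given a set of \emph{open} vertices, a terminal is \emph{exposed} if some forward path from $o$ to it has all its vertices after $o$ open.

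\begin{lemma}\label{lem:trap}
\textbf{Trap Lemma.} Suppose a walk from $o$ never leaves an open vertex backward before it has left that vertex along each of its forward edges. If the walk leaves $o$ and returns, then it visits every exposed terminal before its first return.
\end{lemma}

\begin{proof}
We first show that if a channel has an open forward path through it, then the walk crosses its exit edge forward before crossing its entry edge backward. This is the hypothesis for a single vertex. The claim also implies that a walk which enters such a channel and later leaves it, by either end, has by then crossed its exit edge forward.

For the induction step, let $t$ be the time of the first backward crossing of the entry edge. With two channels in series, the walk has entered the second channel before $t$, and has left it again. So it has crossed the exit edge forward. In a parallel block the fork is open, so before $t$ the walk has entered the branch containing the open path, and has left it again. So it has reached the merge vertex. This vertex is open, and the first departure from it was forward. This proves the claim.

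Now fix an exposed terminal and stop the walk at its first return. The walk crosses the entry edge of the first channel backward, so it crosses the exit edge forward. That edge is a bridge, so the walk also crosses it backward. If an open fork follows, the walk therefore enters both subcascades. Their entry edges are bridges and are crossed backward too. Repeat the argument in the subcascade containing the terminal.
\end{proof}

To enforce the hypothesis, nature puts a \emph{slope} at a vertex. It assigns one action to each backward edge, divides the other actions as evenly as possible among the forward edges, and permutes the action labels uniformly at random. At a terminal, all actions lead backward. For $A\ge3$ these dynamics are $(1,0)$-reversible.

\begin{lemma}\label{lem:slope}
\textbf{Slope Lemma.} For any agent, one can mark the sloped vertices as \emph{steep}, independently and each with probability at least $1-4/A$, so that its walk satisfies the hypothesis of Lemma~\ref{lem:trap} with the steep vertices open.
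\end{lemma}

\begin{proof}
At each vertex, draw in advance a uniformly random ordering of its $A$ outcomes. Give the $i$th distinct action tried there the $i$th outcome. Since the labels are uniform, this does not change the law of the walk. Call the vertex steep if every forward edge occurs in the ordering before any backward edge. With one forward edge, this fails with probability at most $2/A$. At a fork, each forward edge has at least $A/2-1$ actions, so the backward action precedes all of them with probability at most $2/A$.
\end{proof}

\subsection{Maze Lemma}\label{sec:maze}

A constant fraction of the vertices are not steep, so the cascade must have many exposed terminals even when vertices are closed at random. A binary tree has this property, but it does not fit in a lattice. A tree with stretched edges fits, but its long edges are cut. The next lemma achieves both.

\begin{lemma}\label{lem:maze}
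\textbf{Maze Lemma.} For each $\zeta\in(0,1)$ there is $\eta>0$ such that, for all large $n$, the lattice $\Z^2$ contains a cascade $H$ with the following properties. Every vertex is within $n$ edges of the root. All final channels have length at least some number $\ell_n$. If vertices are open independently with probability $1-\eta$, then with probability at least $1-\zeta$ there are at least $n^{2-\zeta}/\ell_n$ exposed terminals.
\end{lemma}

The proof nests parallel blocks at all scales, while letting the depth of nesting change slowly enough for a planar layout. It is given in Appendix~A.

\subsection{Embedding Lemma}\label{sec:embed}

We refer to the vertices of $H$ as \emph{cells}.

\begin{lemma}\label{lem:embed}
\textbf{Embedding Lemma.} Let $k\ge2$, $\delta_\psi>p_c(\Z^k)$ and $\eta>0$. There are $R$ and $B$ such that, for any cascade $H\subseteq\Z^2$, the set $F$ determines a set of \emph{good} cells with two properties.

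\textbf{(a)} The set of cells that are good and have only good neighbours stochastically dominates an independent random set of density $1-\eta/2$.

\textbf{(b)} The graph induced by $\Z^k$ on $F$ contains a subdivision of the graph induced by $H$ on the good cells. It is partitioned into trees of at most $B$ vertices, one for each good cell $x$, containing the image of $x$ and lying within $\ell_\infty$-distance $10R$ of $14Rx$.
\end{lemma}

\begin{proof}
View $\Z^2$ as a coordinate plane of $\Z^k$. For $z\in\Z^2$, let $\Lambda_z=Rz+[-3R,3R]^k$. Call $z$ \emph{regular} if $F\cap\Lambda_z$ has exactly one component $F_z$ of diameter at least $R$, and $F_z$ meets $Rz+[-R,R]^k$. This has probability tending to $1$ as $R\to\infty$, by (P2) and because a large box is likely to meet an infinite cluster.

If $z$ and $z'$ are adjacent and regular, then $F_z$ meets $F_{z'}$. Indeed, $F_z$ either lies inside $\Lambda_{z'}$ or joins $Rz'+[-2R,2R]^k$ to the boundary of $\Lambda_{z'}$. In both cases it has a connected part of diameter at least $R$ in $\Lambda_{z'}$. If $\|z-z'\|_\infty\ge7$, the two boxes are disjoint.

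The \emph{star} of a cell $x$ consists of the arms $\{14x+i(x'-x):0\le i\le7\}$, one for each neighbour $x'$ of $x$ in $H$. Call $x$ good if every point of its star is regular. The field in (a) has a range of dependence that does not depend on $R$, and its marginals tend to $1$. So (P3) gives (a) for large $R$.

For a good cell $x$, let $U_x$ be the union of the sets $F_z$ over its star. It is connected and has at most $B=22(6R+1)^k$ vertices. The sets of adjacent good cells meet. The stars of non-adjacent cells are at distance at least $7$, so their sets are disjoint.

Colour the cells as a chessboard and keep $U_x$ for black cells. For a white cell $x$, remove from $U_x$ the sets of its good neighbours and keep the component containing $F_{14x}$. The centre of the star is at distance at least $7$ from all neighbouring stars, and each arm is at distance at least $7$ from all but the one it points to. Following an arm from the centre therefore shows that the kept component is adjacent to the set of each good neighbour.

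We now have disjoint connected sets. Choose one lattice edge between the sets of each two adjacent good cells. In each set, choose a minimal non-empty tree joining the at most three chosen endpoints. Each tree is a path or a subdivided three-pointed star, so the union is the required subdivision.
\end{proof}

\subsection{Proof of Theorem 1}

\paragraph{(a) A constant fault rate is tolerated.}
Choose $\tau<\kappa<1/(L+1)$ and put $g=1-(L+1)\kappa>0$. Suppose $F$ satisfies Lemma~\ref{lem:sparse}(a). After $t$ trials, let $W$ be the set of states within distance $L-1$ of the initial walk or of the trajectory. It is connected, $|W|\le\Delta^L(\ell+1+Lt)$, and $b\le\Delta^{L+1}|W\cap F|$. By \eqref{eq:stack} and Lemma~\ref{lem:retrace}(a), with probability at least $1-2e^{-x}$, for all $t$,
\[
gt\le\ell+(L+1)\left[\frac{(2N+1)x}{\lambda}+\frac{2N}{\lambda}e^{-\lambda(h-1)}t+2hN\Delta^{L+1}\,\frac{\Delta^L(\ell+1+Lt)\ln(4e\Delta)+\ln(S/\delta)}{\ln(1/\delta_0)}\right].
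\]
Choose $h$ so that the first term in $t$ on the right is at most $gt/4$. Then choose $\delta_0$ so that the second is too. This gives $t=O(\ell+\ln(S/\delta)+x)$ for every number of trials that the call reaches. Each trial takes at most $L$ steps. \qed

\paragraph{(b) Every rate below $p_c$ is tolerated.}
Take $\kappa=h=0$ and suppose $F$ satisfies Lemma~\ref{lem:sparse}(b). By \eqref{eq:stack} and Lemma~\ref{lem:retrace}(b),
\[
t\le\ell+2Aj+2A\Delta C_1\big(\ell+j+\ln(S/\delta)+2\big)\le C_2A\big(\ell+j+\ln(S/\delta)\big),
\]
where $C_2=C_2(G,\delta_\psi)\ge1$. With probability at least $1-e^{-x}$ we have $j\le2\tau t+x$ for all $t$. If $\tau\le1/(4C_2A)$, it follows that $t\le2C_2A(\ell+\ln(S/\delta)+x)$. Take $C=4C_2$. \qed

\paragraph{(c) No rate above $p_c$ is tolerated.}
Take $\eta$ from Lemma~\ref{lem:maze} with $\zeta/2$ in place of $\zeta$. Take $R$ and $B$ from Lemma~\ref{lem:embed}, and fix $A>\max\{2k,8B/\eta\}$. Let $H$ be the cascade of Lemma~\ref{lem:maze} for $n'=\lfloor n/(30R)\rfloor$. For large $n$, a translate of the construction in Lemma~\ref{lem:embed} fits inside $\St$.

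Complete the embedded graph to a subdivision $H'$ of all of $H$ by adding one fictitious vertex for each cell that is not good. Nature puts slopes on the real vertices of $H'$, except that an action leading to a fictitious vertex stays in place. The root is the haven $o$, where one action rests and the others lead forward. All remaining states are walled in. This CMDP is $(1,0)$-reversible. It agrees with the compass prior outside $F$, because all real vertices of $H'$ lie in $F$. If the root cell is not good, nature instead uses two adjacent states with compass dynamics.

Call a cell \emph{hard} if it and its neighbours are good and all vertices of its tree are steep. Given $F$, the steepness conditions are independent between cells, and each has probability at least $1-4B/A\ge1-\eta/2$. The hard cells thus dominate an independent random set of density $1-\eta$. By Lemma~\ref{lem:maze}, with probability at least $1-\zeta/2$, forward paths of hard cells lead from the root to at least $(n')^{2-\zeta/2}/\ell_{n'}$ terminals. The root cell is then good, since its neighbour is hard.

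The vertices of hard cells are steep and all their edges are real, so Lemma~\ref{lem:trap} applies to $H'$ with these vertices open. Before its first return, the agent must pass through the final channel of each of these terminals. The final channels are disjoint, so this takes at least $(n')^{2-\zeta/2}\ge n^{2-\zeta}$ steps for large $n$. The argument did not restrict what the agent knows about $F$ or the map. \qed

\section{Fault-tolerant Explore, Exploit, or Escape algorithm}\label{sec:algorithm}

This section turns an escape policy into a learner, proves Theorem~\ref{thm:learn}, and discusses the assumptions.

\subsection{Exploration, exploitation and escape policies}

The learner explores in short trips, as in the piecemeal learning of \citet{BRS95}. Its \emph{discovered graph} consists of the edges it has crossed. A haven is \emph{linked} if it is $o$ or lies within discovered distance $L\rho$ of a linked haven. A state is \emph{known} once each of its actions has
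\[
m=\left\lceil K'\,\frac{\ln(2SA/\delta)}{\epsilon^2(1-\gamma)^6}\right\rceil
\]
recorded samples, where $K'=K'(\Delta,L)$ is a large constant. While some state $u$ within discovered distance $L\rho$ of a linked haven $o'$ is not known, the learner does the following.
\begin{enumerate}
\item \emph{Travel.} It moves to $o'$ in at most $S$ trips between linked havens, each along at most $L\rho$ discovered edges.
\item \emph{Explore.} It moves from $o'$ to $u$, takes an action with fewer than $m$ recorded samples, and records the outcome.
\item \emph{Escape.} It returns to $o'$ along a walk of at most $L\rho+1$ edges. Steps 2 and 3 form one trip.
\end{enumerate}
Each movement is a call of the escape policy along a shortest discovered path. After each trip the learner rests for $\lceil\ln2/(1-\gamma)\rceil$ steps. When the loop ends, it rests for good and computes its exploitation policy $\hat\pi$. This is an optimal policy from $o$ for the empirical CMDP with budget $d-\alpha$, where $\alpha=\epsilon(1-\gamma)/4$, and it is found by linear programming \citep{A99}.

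\subsection{Proof of Theorem 2}

\paragraph{(a) Safe exploration.}
Fix a faulty set for which the escape guarantee holds with parameter $\delta/3$, and fix the CMDP. There are at most $J=SAm(S+2)$ calls of the escape policy. Let $T^*$ be the longest duration of a call, and put
\[
X=T^*/C-(L\rho+1)-\ln(3S/\delta).
\]
A random variable $X'$ with $\Prob(X'>x)\le2e^{-x}$ for $x\ge0$ has $\E e^{X'/2}\le3$. Summing over calls gives $\E e^{X/2}\le3J$. By Ville's inequality, the martingale $\E[e^{X/2}\mid\mathcal F_t]$ stays below $9J/\delta$ with probability at least $1-\delta/3$. On this event, Jensen's inequality and the limit $t\to\infty$ give
\[
\E[X\mid\mathcal F_t]\le2\ln(9J/\delta)\ \text{ for all }t,\qquad X\le2\ln(9J/\delta).
\]
Each trip costs at most $2T^*+1$, and each full rest at least halves the weight of later costs. Hence $\sum_j\gamma^jc_{t+j}\le4T^*+2$ for all $t$. For large $K$, both forms of safety follow. The bounds on $J$ and $T^*$ also give the bound on the number of steps, since we may assume $\rho\le S$.

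\paragraph{(a) Near-optimality.}
Put $q=\frac12(\Delta+1)^{-L}$ and $\xi=\alpha(1-\gamma)^2$. Each state-action pair has at most $\Delta+1$ successors. For large $K'$, Hoeffding's inequality shows that, with probability at least $1-\delta/3$, the following holds at all known states. The empirical mean rewards and costs are within $\xi$ of the truth, the empirical dynamics are within $\xi$ in the $\ell_1$ norm, and every transition of probability at least $q$ has been seen.

A reliable routine has at most $(\Delta+1)^L$ trajectories, so one of its successful trajectories has probability at least $q$. Each map edge can thus be replaced by at most $L$ transitions of probability at least $q$. By induction along such transitions, all states within map distance $\rho$ of a linked haven are known when the loop ends, and all havens among them are linked. So all of $\St_\rho$ is known.

If $\St_\rho$ contains all reachable states, the usual simulation bound \citep{KS02} shows that the empirical value and cost of every policy are within $\xi/(1-\gamma)^2=\alpha$ of the truth. Hence $C_{\hat\pi}(o)\le d$. Consider the policy that follows an optimal constrained policy with probability $1-2\alpha/d$ and otherwise rests at $o$. Its cost is at most $d-2\alpha$, so it is feasible in the empirical problem. Since $d\ge1$, the policy $\hat\pi$ loses at most $2\alpha+2\alpha/(d(1-\gamma))\le\epsilon$. The three failure probabilities sum to $\delta$. \qed

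\paragraph{(b) Impossibility.}
Let $t$ be the first time at which the agent is outside $o$. Let $Q$ be the conditional probability, given $\mathcal F_t$, that it spends fewer than $n^{2-\zeta}$ steps away before returning. Theorem~\ref{thm:main}(c) gives $\E[Q\,\mathbf 1_{t<\infty}]\le\zeta$, so $\Prob(t<\infty,\,Q\ge1/2)\le2\zeta$. If $Q<1/2$, the expected discounted cost at time $t$ is at least
\[
\frac12\sum_{0\le j<n^{2-\zeta}}\gamma^j\ge\frac{1-e^{-1}}2\min\Big\{n^{2-\zeta},\frac1{1-\gamma}\Big\}>d,
\]
and the run is unsafe. Hence $\Prob(t<\infty)\le\delta+2\zeta$. \qed

\subsection{Practical considerations}\label{sec:practice}

\paragraph{Which environments are reversible?}
It suffices that each map edge can be crossed either way in expected time at most $R$. The optimal expected time to reach $v$ then changes by at most $R$ per step. Adding the elapsed time to it gives a martingale under an optimal policy. Azuma's inequality gives $(L,\tau)$-reversibility with $\tau=\exp(-(L-R)^2/(2L(R+1)^2))$ for $L>R$, and this is below $1/(L+1)$ for large $L$. Some such assumption is necessary, because otherwise a single faulty state could be an absorbing trap.

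\paragraph{Must nature see the faults before placing the walls?}
This freedom is used to bring the lower bound down to $p_c$, but a threshold below $1$ exists without it. Fix the maze $H$ of Lemma~\ref{lem:maze} in advance, and put slopes on its faulty states and compass dynamics on the others. If $\delta_\psi\ge1-\eta/2$ and $A\ge8/\eta$, each state is faulty and steep independently with probability at least $1-\eta$. By Lemma~\ref{lem:trap}, undoing one step then takes at least $n^{2-\zeta}$ steps with probability at least $1-\zeta$, although the diameter is at most $2n$.

\paragraph{Can reversibility replace the prior?}
In dimension two or more it cannot, by the previous paragraph with $\delta_\psi=1$. In a corridor $\Z\times\{1,\dots,w\}$ it can, for $L=1$ and small enough $\tau$. The agent draws its own recommended actions uniformly at random. At each state they are all reliable with probability at least $A^{-\Delta}$, independently between states. Corridors have $p_c=1$, so the proof of Theorem~\ref{thm:main}(b) applies with $\delta_\psi=1-A^{-\Delta}$.

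\paragraph{How tight are the bounds?}
The order $A\ln(1/\delta)$ in Theorem~\ref{thm:main}(b) is necessary on lattices for any fixed $\delta_\psi>0$ and $A>2k$. Consider a dead-end corridor of $j$ states. With probability $\delta_\psi^j$ all are faulty, and nature gives each one a single, randomly labelled action leading back. The other actions lead onward, or stay in place at the dead end. With conditional probability at least $2^{-j}$, the agent tries at least $\lfloor A/2\rfloor$ other actions first in every state, and so needs $j\lfloor A/2\rfloor$ steps.

The other constants are not optimised. The rate $\delta_0$ in part (a) is very small, and the number of actions in part (c) is large. The value $p_c$ is the exact threshold for a guarantee covering all $A$ at small noise. We have not determined the threshold for one fixed $A$ and $\tau$.

\section{Conclusion}

Safe exploration does not need a prior that is right everywhere. With local and reversible transitions, a constant rate of independent errors can be repaired during the escape itself, at a cost logarithmic in the size of the environment. Reversibility alone is not enough, however: with too many errors, every agent can be lost in a planar maze one step from safety. On lattices, the boundary between these regimes is the percolation threshold.

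It remains open whether $p_c$ is the boundary on every quasi-transitive graph. Our lower bound also uses walls, and we do not know whether an agent without a prior can be lost in an empty planar grid.

\section*{Appendix A: Maze Lemma}

We encode cascades by words of brackets,
\[
\wW=\wB_0\,[\,\wB_1\,[\,\wB_2\cdots[\,\wB_m ,
\]
where each $\wB_j$ is balanced and the $m$ displayed brackets are never closed. The \emph{slots} $0,\dots,|\wW|$ are the gaps before, between and after the letters. Each opening bracket defines an interval $I$ of slots, which runs to its closing bracket or to the end of the word. For $i\in I$, let $h_I(i)$ be the number of intervals strictly inside $I$ that contain $i$. Let $D_I(i)$ be the number of letters between $i$ and the nearest bracket of $I$.

The graph $H(\wW)$ has a vertex $(i,x)$ for each slot $i$ and each assignment $x$ of signs $\pm1$ to the intervals containing $i$. A forward edge joins $(i,x)$ to $(i+1,x')$ if $x$ and $x'$ agree on their common intervals. We split each vertex into two halves joined by an edge, the first taking its incoming edges and the second its outgoing edges, and we attach a root before slot $0$. Each matched pair of brackets gives parallel blocks. So $H(\wW)$ is a cascade, with $2^j$ channels for $\wB_j$, each of length at least $|\wB_j|$.

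\begin{lemma}\label{lem:layout}
\textbf{Layout Lemma.} Let $\mu>2$, and suppose that
\begin{equation}\label{eq:slow}
h_I(i)\le5+\log_\mu(1+D_I(i))\qquad\text{for all }I\text{ and }i\in I .
\end{equation}
Then $\Z^2$ contains a subdivision of $H(\wW)$ in which each edge becomes a path of at most $K_0(\mu)$ edges.
\end{lemma}

\begin{proof}
Choose $a>2$ and $b>1$ with $ab<\mu$. For $i\in I$, define
\[
w_I(i)=\max_{i'\in I}\Big(a^{h_I(i')}-b^{-h_I(i')}|i-i'|\Big).
\]
These widths have three properties.
\begin{enumerate}
\item We have $w_I(i)\ge a^{h_I(i)}\ge1$, so a maximiser $i'$ has $h_I(i')\ge h_I(i)$. Hence, if $i,i+1\in I$,
\[
|w_I(i+1)-w_I(i)|\le b^{-\min\{h_I(i),\,h_I(i+1)\}} .
\]
Over the intervals containing both slots, these minima are $0,1,2,\dots$. The changes therefore sum to at most $b/(b-1)$.
\item If $J$ is an outermost interval strictly inside $I$, then $h_I=h_J+1$ on $J$. Comparing terms gives $w_I\ge a\,w_J$ on $J$.
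\item If $i$ is next to a bracket of $I$, then $w_I(i)$ is bounded in terms of $\mu$. Indeed, a maximiser $i'$ with $h=h_I(i')$ has $D_I(i')\le|i-i'|<(ab)^h$. By \eqref{eq:slow}, $\mu^{h-5}\le1+(ab)^h$, which bounds $h$.
\end{enumerate}
Give $(i,x)$ the height $\sum_{I\ni i}x_Iw_I(i)$. By properties 1 and 3, heights change by a bounded amount along each edge. Suppose two vertices in the same slot first differ at $I$, reading from the outermost interval. By property 2, the one with $x_I=1$ is higher by at least
\[
2w_I(i)\big(1-a^{-1}-a^{-2}-\cdots\big)\ge2(a-2)/(a-1).
\]
Heights thus follow the lexicographic order, which the edges preserve. After scaling and rounding, the heights are integers, they are at least $4$ apart within a slot, and they change by at most some $K_1$ along an edge.

Place the halves of a vertex in slot $i$ with height $y$ at $(i(K_1+4),y)$ and $(i(K_1+4)+1,y)$. A half with two edges to the neighbouring slot is joined vertically to two ports at heights $y\pm1$. A half with one such edge is its own port. Between consecutive slots there are $K_1+2$ free columns. The ports on each side are at least $2$ apart, and they must be joined in order, with displacements at most $K_1+2$.

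Route the path from height $y$ to height $y'$ so that it leaves the $t$th free column at height $\operatorname{median}(y-t,y',y+t)$. It makes at most one vertical step per column. The median is monotone and commutes with translations, so different paths enter each column at least $2$ apart and leave it at least $2$ apart. They are therefore disjoint. Finally, place the root to the left of the first vertex.
\end{proof}

\begin{lemma}\label{lem:word}
\textbf{Word Lemma.} For each $\nu\in(2,3)$ there are $\mu>2$ and an integer $M$ such that, for every $m$, some word $\wW$ satisfies \eqref{eq:slow} and the following conditions. Each $\wB_j$ has length between $\nu^j$ and $2\nu^j$ and has at most $2M$ outermost pairs. Each matched pair directly encloses at most $M+2$ pairs.
\end{lemma}

\begin{proof}
Choose $M\ge13$ so large that $1/\ln\mu=1/\ln\nu+1/\ln M$ defines a number $\mu>2$. Note that $2/\ln M\le1/\ln\mu$. Let $\wT_0$ and $\wP_0$ be empty, and define
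\[
\wP_p=[\,\wT_1\,[\,\wT_2\cdots[\,\wT_p\,\wT_p\,]\cdots\wT_2\,]\,\wT_1\,],
\qquad
\wT_l=[\,\wP_p\,\wT_{l-1}^{\,M}\,\wP_p\,]\ \text{ with }p=\lfloor(l-1)/2\rfloor ,
\]
where the exponent denotes repetition. Call the $p$ displayed pairs of $\wP_p$ its \emph{spine}. Each pair directly encloses at most $M+2$ pairs. By induction, $\wT_l$ has nesting depth at most $l$ and $\wP_p$ has depth at most $2p$.

For $l\ge1$ we have $|\wT_l|\ge M^{l-1}$. Also $|\wP_p|\le3\sum_{l\le p}|\wT_l|\le6|\wT_p|$, so $|\wT_{l+1}|\le(M+13)|\wT_l|\le2M|\wT_l|$. Let $l$ be largest with $|\wT_l|\le2\nu^j$, and let $\wB_j$ consist of $\lfloor2\nu^j/|\wT_l|\rfloor$ copies of $\wT_l$. There are at most $2M$ copies, the length is as required, and the depth is at most $2+j\ln\nu/\ln M$.

It remains to check \eqref{eq:slow}. Consider a slot of $\wP_p$ inside exactly $e$ spine pairs. Its depth in $\wP_p$ is at most $2e$. If $e\ge2$, it has on each side a copy of $\wT_{e-1}$, of length at least $M^{e-2}$, inside the $(e-1)$th spine pair. Call this observation $(*)$.

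\emph{The outer pair $I$ of $\wT_l$.} For slots in either copy of $\wP_p$, observation $(*)$ gives $h_I\le4+2\log_M(1+D_I)$. Other slots have $h_I\le l-1\le2p+1$, and $D_I\ge|\wP_p|\ge M^{p-1}$ if $p\ge1$. They satisfy the same bound.

\emph{The $e$th spine pair $I$.} For a slot inside the outer pair $J$ of one of its two copies of $\wT_e$, we have $h_I=h_J+1$ and $D_I\ge D_J$. So $h_I\le5+2\log_M(1+D_I)$. For a slot inside a deeper spine pair, $(*)$ gives this bound. All other slots have $h_I=0$.

\emph{The unclosed interval $I$ that opens before $\wB_j$.} Slots of $\wB_j$ satisfy $h_I\le5+2\log_M(1+D_I)$, as in the previous case. A slot of $\wB_{j'}$ with $j'>j$ has $D_I\ge\nu^{j'-1}$ and
\[
h_I\le j'+2+j'\frac{\ln\nu}{\ln M}=2+j'\frac{\ln\nu}{\ln\mu}\le4+\log_\mu D_I ,
\]
since $\ln\nu/\ln\mu\le2$. As $2\log_M z\le\log_\mu z$ for $z\ge1$, all three cases give \eqref{eq:slow}.
\end{proof}

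\begin{proof}[Proof of the Maze Lemma]
Choose $\nu\in(2,3)$ and $\theta\in(0,\zeta/16]$ with $2(1-\theta)\nu>\nu^{2-\zeta}$. This is possible by taking $\nu$ close to $2$ and $\theta$ small. Let $H$ be the layout of the word from Lemma~\ref{lem:word}. Every vertex is within $K_2\nu^m$ edges of the root, where $K_2$ does not depend on $m$. Take the largest $m$ with $K_2\nu^m\le n$, and put $\ell_n=\nu^m$.

Each branch of a parallel block is a series of at most $M+2$ smaller blocks and at most $K_3$ single vertices. Call a channel for some $\wB_j$, together with the fork or terminal after it, a \emph{node}. A node is a series of at most $2M$ blocks and at most $K_3$ single vertices. Here $K_3$ does not depend on $m$.

Say that a block or node \emph{fails} if it has no open forward path through it. For small $\eta$, every block fails with probability at most $3\eta$. Indeed, its two branches are independent, so by induction it fails with probability at most
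\[
2\eta+\big(K_3\eta+3(M+2)\eta\big)^2\le3\eta .
\]
Nodes therefore fail independently, each with probability at most $(K_3+6M)\eta$. Choose $\eta$ so that this is at most $\theta$. By monotonicity, we may assume that it equals $\theta$.

The nodes form a binary tree with $2^m$ leaves. Let $Z$ count the leaves with no failed node on their path from the root. Their terminals are exposed, and $\E Z=2^m(1-\theta)^{m+1}$. The paths to two independent uniform leaves share exactly $i$ nodes with probability $2^{-i}$ for $1\le i\le m$, and otherwise share $m+1$ nodes. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\le\sum_{i\ge1}2^{-i}(1-\theta)^{-i}=\frac1{1-2\theta}.
\]
By Chebyshev's inequality, $Z\ge\E Z/2$ with probability at least $1-16\theta\ge1-\zeta$. In that case
\[
Z\ell_n\ge\tfrac14\big(2(1-\theta)\nu\big)^m\ge n^{2-\zeta}
\]
for large $n$, because $n<K_2\nu^{m+1}$ and $2(1-\theta)\nu>\nu^{2-\zeta}$.
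\end{proof}

\end{document}
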